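\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathsf{P}}
\newcommand{\q}{\mathsf{Q}}
\newcommand{\ptest}{\mathsf{P}_{\mathsf{test}}}
\newcommand{\pmin}{\mathsf{P}_{\mathsf{min}}}
\newcommand{\pmaj}{\mathsf{P}_{\mathsf{maj}}}
\newcommand{\nmin}{n_{\mathsf{min}}}
\newcommand{\nmaj}{n_{\mathsf{maj}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\PLS}{\mathcal{P}_{\mathsf{LS}}}
\newcommand{\PGS}{\mathcal{P}_{\mathsf{GS}}}
\newcommand{\Sus}{\mathcal{S}_{\mathsf{US}}}
\newcommand{\USB}{\mathcal{A}_{\mathsf{USB}}}
\newcommand{\eR}{\mathsf{Excess\;Risk}}
\newcommand{\mmR}{\mathsf{Minimax\;Excess\;Risk}}
\newcommand{\dx}{\,\mathrm{d}x}

\title{\textbf{A Short Proof that Undersampling is Minimax Optimal\\ in Nonparametric Classification}}
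\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chatterji, Haque and Hashimoto proved that discarding surplus majority group data is minimax optimal for Lipschitz binary classification under label shift, and under group-covariate shift with small overlap. We derive all four of their bounds, with better or explicit constants, from two short lemmas. Each lemma rests on a second moment and the Cauchy--Schwarz inequality. For the lower bounds we hide random signs in the distribution and then erase one of them. A learner guesses the erased sign with probability exactly $1/2$, and restoring it raises this probability to at most $3/4$. For the upper bounds we track the signed count of the labels in each bin. The same argument shows that undersampling remains optimal under group-covariate shift whenever the overlap is bounded away from one, however imbalanced the data.
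\end{abstract}

\section{Introduction}

Training sets often contain many examples from one group and few from another, although a classifier is expected to serve both equally. The bluntest remedy is \emph{undersampling}: throw away majority examples until the two groups have the same size. On several benchmarks this competes with far more elaborate methods~\cite{IAPL22}.

Chatterji, Haque and Hashimoto~\cite{CHH22} explained this success in a nonparametric model. With $\nmin$ minority samples, a histogram classifier trained on undersampled data has excess risk of order at most $\nmin^{-1/3}$. No algorithm attains a better worst-case rate under label shift, or under group-covariate shift when the overlap $\tau$ between the groups is small. Their result consists of the four bounds in Table~\ref{tab:results}.

\begin{table}[ht]
\centering
\caption{The four bounds, numbered as in~\cite{CHH22}. Here $N_\tau=(2-\tau)\nmin+\tau\nmaj$, where $\nmaj$ is the number of majority samples, and $C$ is an unspecified constant.}
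\label{tab:results}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llcc}
\toprule
Theorem & Bound & \cite{CHH22} & This paper\\
\midrule
\ref{t:ls_lower} & Label shift, lower & $\nmin^{-1/3}/600$ & $\nmin^{-1/3}/256$\\
\ref{t:gs_lower} & Group-covariate shift, lower & $N_\tau^{-1/3}/200$ & $N_\tau^{-1/3}/128$\\
\ref{t:ls_upper} & Label shift, upper & $C\nmin^{-1/3}$ & $2\nmin^{-1/3}$\\
\ref{t:gs_upper} & Group-covariate shift, upper & $C\nmin^{-1/3}$ & $2\nmin^{-1/3}$\\
\bottomrule
\end{tabular}
\end{table}

The original proof treats each bound separately and passes through nine lemmas. Its lower bounds use posterior mixtures, Le Cam's lemma, the Bretagnolle--Huber inequality and estimates of KL divergences. Its upper bounds use a theorem of Freedman and Diaconis~\cite{FD81} in one setting, and Hoeffding's inequality with a Poisson binomial generating function in the other. This leads to our question:
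\begin{center}
\emph{How little is needed to prove that undersampling is optimal?}
\end{center}

\paragraph{Our contributions.} We show that second moments suffice. The proof invokes no result from~\cite{CHH22}, and no testing, divergence or concentration inequality from elsewhere. Three observations make it short.

First, under label shift the majority class can be held fixed, so that its samples carry no information. In both settings, every informative sample then has a fixed law multiplied by $1+yg(x)$, where $g$ is a sum of hat functions with random signs. One lemma gives both lower bounds.

Second, we compare each instance with the one in which a single hat is \emph{erased}, and we do so at one test point at a time. The likelihood ratio of a sample is then affine in the hat, and its second moment can be read off exactly.

Third, the excess risk depends only on the signed density $\ptest(x,1)-\ptest(x,-1)$. The vote in each bin is the sign of an unbiased estimate of its integral. One variance calculation therefore gives both upper bounds, with no ratios to estimate and no conditioning on bin counts.

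Changing two parameters in the construction also gives the lower bound $(1-\tau)\nmin^{-1/3}/162$ under group-covariate shift. This closes the gap left in~\cite{CHH22} whenever $\tau$ is bounded away from $1$.

\section{Related work}

The model, the estimator and the four bounds come from~\cite{CHH22}. We also reuse its hat function and its hard instances for group-covariate shift, keeping only the hats on one half of the interval. We are not aware of another published proof of these four statements. Under different assumptions, Hang et al.~\cite{HCYL21} give rates for undersampled nearest neighbors, Aghbalou et al.~\cite{ASP24} bound the balanced risk in terms of the minority sample size, and Xia and Klusowski~\cite{XK26} study resampling as transfer learning.

Averaging over a hypercube of signs is Assouad's idea~\cite{Ass83}, and is standard in classification~\cite{DGL96,AT07}. The natural textbook way to shorten the lower bounds of~\cite{CHH22} would be to apply his lemma~\cite[Chapter~2]{Tsy09}. Written out, that route converts excess risk to Hamming loss, bounds each two-point testing error by total variation, passes to a divergence that tensorizes, and estimates this divergence between neighboring vertices. Our argument keeps the random signs and replaces these steps with Eqs.~\eqref{e:moment} and~\eqref{e:cs}.

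The change of measure in Eq.~\eqref{e:cs} is the familiar second moment method. Venkataramanan and Johnson~\cite{VJ18} use moments of likelihood ratios to prove minimax bounds, working with a packing set and one common reference measure. Baraud~\cite{Bar18} gives a short proof of a sharper form of their inequality. Conditionally on the other signs, Eq.~\eqref{e:cs} is the quadratic, two-hypothesis case of his bound. Comparison with an instance whose planted signal has been deleted is also familiar from bandit lower bounds~\cite{ACFS02}.

Our upper bound follows the classical division of a histogram rule's error into approximation and estimation terms~\cite{DGL96}. Finally, Kpotufe and Martinet~\cite{KM21} showed that source samples have little worst-case value when they fail to cover the target distribution, which is the mechanism behind our additional lower bound. We claim none of these general tools as new. Our contribution is the short proof obtained by combining them.

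\section{Setting}

We work in the model of~\cite{CHH22} and keep its notation.

\subsection{Problem setup}

Let $\pmaj$ and $\pmin$ be distributions on $[0,1]\times\{-1,1\}$. We use the same symbol for a distribution and its density. The training set $\cS=((x_i,y_i))_{i=1}^n$ consists of $\nmaj$ draws from $\pmaj$ and $\nmin$ draws from $\pmin$, all independent, where $\nmaj>\nmin\ge1$. The learner knows the group of each point. The imbalance ratio is $\rho=\nmaj/\nmin$.

The test distribution is $\ptest=(\pmaj+\pmin)/2$. A classifier $f:[0,1]\to\{-1,1\}$ has risk $R(f)=\ptest(f(x)\ne y)$, and $f^\star$ denotes a minimizer of $R$.

\subsection{Types of distribution shift}

\subsubsection{Label shift}
The groups are the two classes. The class $\PLS$ consists of the pairs
\[
\pmaj(x,y)=\p_1(x)\mathbf 1(y=1),\qquad \pmin(x,y)=\p_{-1}(x)\mathbf 1(y=-1),
\]
where $\p_1$ and $\p_{-1}$ are $1$-Lipschitz densities on $[0,1]$.

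\subsubsection{Group-covariate shift}
The groups share the law of the label given the feature:
\[
\pmaj(x,y)=\p_a(x)\p(y\mid x),\qquad \pmin(x,y)=\p_b(x)\p(y\mid x).
\]
Here $\p_a$ and $\p_b$ are arbitrary densities, and $\p(y\mid x)$ is $1$-Lipschitz in $x$. The \emph{overlap} of the pair is $1-\frac12\int|\p_a-\p_b|$. For $\tau\in[0,1]$, the class $\PGS(\tau)$ consists of the pairs with overlap at least $\tau$.

\section{Lower bounds on the minimax excess risk}

\paragraph{Excess risk and minimax excess risk.} An algorithm $\cA$ maps $\cS$, and possibly an independent random seed, to a classifier $\cA^{\cS}$. As usual, its prediction is jointly measurable in the data, the seed and the test point. Define
\begin{align*}
\eR[\cA;(\pmaj,\pmin)]&=\E\big[R(\cA^{\cS})-R(f^\star)\big],\\
\mmR(\cP)&=\inf_{\cA}\sup_{(\pmaj,\pmin)\in\cP}\eR[\cA;(\pmaj,\pmin)].
\end{align*}

\subsection{Label shift lower bounds}

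\begin{theorem}\label{t:ls_lower}
Under label shift,
\[
\mmR(\PLS)\ge\frac{1}{256\,\nmin^{1/3}}.
\]
\end{theorem}

The proof is in Appendix~\ref{s:ls}. The majority class is uniform in all of the hard instances, which explains why $\nmaj$ does not appear.

\subsection{Group-covariate shift lower bounds}

\begin{theorem}\label{t:gs_lower}
For every $\tau\in[0,1]$,
\begin{equation}\label{e:gs1}
\mmR(\PGS(\tau))\ge\frac{1}{128\,((2-\tau)\nmin+\tau\nmaj)^{1/3}}\ge\frac{1}{128\,\nmin^{1/3}(\rho\tau+2)^{1/3}}.
\end{equation}
Moreover,
\begin{equation}\label{e:gs2}
\mmR(\PGS(\tau))\ge\frac{1-\tau}{128\,(2\nmin)^{1/3}}\ge\frac{1-\tau}{162\,\nmin^{1/3}}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{s:gs}. Eq.~\eqref{e:gs1} is the bound of~\cite{CHH22} with a better constant. Eq.~\eqref{e:gs2} holds because overlap $\tau$ still allows a fraction $1-\tau$ of the minority group to lie where no majority sample ever falls.

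\section{Upper bounds on the excess risk for the undersampled binning estimator}

\paragraph{Undersampling procedure.} The dataset $\Sus$ keeps every minority point and a uniformly random subset of $\nmin$ majority points. The subset is chosen independently of the data. Hence $\Sus$ consists of $\nmin$ draws from each group, all independent.

\paragraph{Undersampled binning estimator.} Partition $[0,1]$ into intervals $I_1,\ldots,I_K$ of length $1/K$. On $I_j$, the estimator $\USB$ predicts $\cA_j=1$ if the points of $\Sus$ in $I_j$ have more positive than negative labels. Otherwise it predicts $\cA_j=-1$.

\subsection{Label shift upper bounds}

\begin{theorem}\label{t:ls_upper}
Let the number of bins be $K=c\lceil\nmin^{1/3}\rceil$, where $c>0$. For every $(\pmaj,\pmin)\in\PLS$,
\[
\eR[\USB;(\pmaj,\pmin)]\le\frac{c^{-1}+\sqrt c}{\nmin^{1/3}}.
\]
\end{theorem}

The proof is in Appendix~\ref{s:ls}. Taking $c=1$ and comparing with Theorem~\ref{t:ls_lower} shows that undersampling is minimax optimal up to a factor of $512$.

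\subsection{Group-covariate shift upper bounds}

\begin{theorem}\label{t:gs_upper}
Let $K=\lceil\nmin^{1/3}\rceil$. For every $\tau\in[0,1]$ and every $(\pmaj,\pmin)\in\PGS(\tau)$,
\[
\eR[\USB;(\pmaj,\pmin)]\le\frac{2}{\nmin^{1/3}}.
\]
\end{theorem}

The proof is in Appendix~\ref{s:gs}. Together with Eq.~\eqref{e:gs1}, this recovers optimality for $\tau=O(1/\rho)$. Together with Eq.~\eqref{e:gs2}, it gives optimality up to a factor of $324/(1-\tau)$ for every $\tau<1$, uniformly in $\rho$.

\section{Discussion}

The two types of shift need only one lower bound argument and one upper bound argument. The Lipschitz condition enters each just once: it limits the height of a hat, and it limits the signal in a bin where the best label changes.

Eq.~\eqref{e:gs2} also shows that a fixed overlap below $1$ is too weak an assumption for majority samples to improve the worst-case rate, although they may help on particular instances. We do not determine the sharp dependence on $\tau$ as $\tau\to1$.

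\appendix

\section{Technical tools}

Define the \emph{signed density} $s(x)=\ptest(x,1)-\ptest(x,-1)$. Since $\mathbf 1(f(x)\ne y)=(1-yf(x))/2$, we have $R(f)=\frac12-\frac12\int fs$. This is smallest when $f$ has the sign of $s$, so
\begin{equation}\label{e:excess}
R(f)-R(f^\star)=\frac12\int_0^1\big(|s|-fs\big)=\int_0^1|s|\,\mathbf 1(fs<0).
\end{equation}

\subsection{A lower bound by erasing one hat}\label{s:hats}

Given a real number $N\ge1$, let $M=\lceil N^{1/3}/2\rceil$, so that $N^{1/3}/2\le M\le N^{1/3}$. Put $h=1/(8M)$ and divide $[\frac12,1]$ into $M$ intervals $J_1,\ldots,J_M$ of length $4h$. The \emph{hat} $\phi_j$ vanishes outside $J_j$. On $J_j$ it linearly interpolates the values $0,h,0,-h,0$ at five points spaced $h$ apart. For $v\in\{-1,1\}^M$ set
\[
g_v=\sum_{j=1}^M v_j\phi_j.
\]
Then $g_v$ is $1$-Lipschitz, $|g_v|\le1/8$ and $\int g_v=0$. The function $|g_v|$ does not depend on $v$, and
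\begin{equation}\label{e:hats}
\int|g_v|=2Mh^2\ge\frac{1}{32N^{1/3}},\qquad \int\phi_j^2\le4h^3\le\frac1{16N}.
\end{equation}

\begin{lemma}\label{l:lower}
Fix $\kappa\ge0$, a set $T\subseteq\{1,\ldots,n\}$, and distributions $\mu_1,\ldots,\mu_n$ on $[0,1]\times\{-1,1\}$ whose feature densities satisfy $\sum_{i\in T}\mu_i(x)\le N$ on $[\frac12,1]$. Suppose that for every $v$ the class $\cP$ contains an instance such that
\begin{itemize}
\item[(a)] the $i$th training point has law $(1+yg_v(x))\,\mu_i(x,y)$ if $i\in T$, and law $\mu_i$ otherwise;
\item[(b)] the signed density is $s=\kappa g_v$.
\end{itemize}
Then $\mmR(\cP)\ge\kappa/(128N^{1/3})$.
\end{lemma}

\begin{proof}
Fix an algorithm $\cA$. Draw $v$ uniformly, draw $\cS$ according to (a), and run $\cA$. Call the law of this experiment $\q$. Fix a test point $x$ and an index $j$ with $\phi_j(x)\ne0$. Let
\[
G=\big\{\cA^{\cS}(x)\,v_j\phi_j(x)>0\big\}
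\]
be the event that the prediction at $x$ has the sign of $g_v(x)$. We show that $\q(G)\le3/4$.

Let $\q_j$ be the law of the same experiment with the $j$th hat erased from the data, that is, with $g_v-v_j\phi_j$ in place of $g_v$ in (a). The new law of each point is a probability distribution, being the average of its laws for $v_j=1$ and $v_j=-1$. Under $\q_j$ the classifier is independent of $v_j$, so $\q_j(G)=1/2$.

No two hats are nonzero at the same point, so $1+yg_v=(1+y(g_v-v_j\phi_j))(1+yv_j\phi_j)$. Therefore
\[
L:=\frac{\mathrm d\q}{\mathrm d\q_j}=\prod_{i\in T}\big(1+y_iv_j\phi_j(x_i)\big).
\]
Under $\q_j$ and given $v$, these factors are independent. The $i$th factor has mean $1$, since it is a likelihood ratio. Its variance is thus the mean of $\phi_j(x_i)^2$, and the law of the $i$th point agrees with $\mu_i$ on $J_j\times\{-1,1\}$. Hence, by Eq.~\eqref{e:hats},
\begin{equation}\label{e:moment}
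\E_{\q_j}[L^2]=\prod_{i\in T}\Big(1+\int\phi_j^2\,\mathrm d\mu_i\Big)\le\exp\Big(N\int\phi_j^2\Big)\le e^{1/16}\le\frac98.
\end{equation}
The Cauchy--Schwarz inequality now gives
\begin{equation}\label{e:cs}
\q(G)=\E_{\q_j}[L\,\mathbf 1_G]\le\sqrt{\E_{\q_j}[L^2]\;\q_j(G)}\le\sqrt{\frac98\cdot\frac12}=\frac34.
\end{equation}

So at every point where $g_v\ne0$, the prediction has the wrong sign with probability at least $1/4$. By (b), Eq.~\eqref{e:excess} and Fubini's theorem, the excess risk of $\cA$ averaged over $v$ is at least $\frac\kappa4\int|g_v|\ge\kappa/(128N^{1/3})$. The supremum over $\cP$ is at least this average.
\end{proof}

\subsection{An upper bound from signed counts}

\begin{lemma}\label{l:upper}
Suppose that $s=uw$, where $u$ is $2$-Lipschitz and $w$ is a probability density on $[0,1]$. Then for every positive integer $K$,
\[
\eR[\USB;(\pmaj,\pmin)]\le\frac1K+\sqrt{\frac{K}{2\nmin}}.
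\]
If $K=c\lceil\nmin^{1/3}\rceil$, the right side is at most $(c^{-1}+\sqrt c)\,\nmin^{-1/3}$.
\end{lemma}

\begin{proof}
Let
\[
s_j=\int_{I_j}s(x)\dx,\qquad \hat s_j=\frac1{2\nmin}\sum_{(x,y)\in\Sus}y\,\mathbf 1(x\in I_j).
\]
By Eq.~\eqref{e:excess},
\[
R(\USB^{\cS})-R(f^\star)=\sum_{j=1}^K\frac12\Big(\int_{I_j}|s|-|s_j|\Big)+\sum_{j=1}^K\frac12\big(|s_j|-\cA_js_j\big).
\]

The $j$th term of the first sum vanishes unless $u$ changes sign in $I_j$. In that case $u$ has a zero in $I_j$, so $|u|\le2/K$ there and the term is at most $\frac1K\int_{I_j}w$. Thus the first sum is at most $1/K$.

The $j$th term of the second sum equals $|s_j|\,\mathbf 1(\cA_js_j<0)$. This is at most $|\hat s_j-s_j|$, because $\cA_j\hat s_j\ge0$. The points of $\Sus$ are independent and half of them come from each group, so
\[
\E[\hat s_j]=s_j,\qquad
\mathrm{Var}(\hat s_j)\le\frac{\nmin\pmaj(x\in I_j)+\nmin\pmin(x\in I_j)}{(2\nmin)^2}=\frac{\ptest(x\in I_j)}{2\nmin}.
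\]
By the Cauchy--Schwarz inequality,
\[
\E\sum_{j=1}^K|\hat s_j-s_j|\le\Big(K\sum_{j=1}^K\mathrm{Var}(\hat s_j)\Big)^{1/2}\le\sqrt{\frac K{2\nmin}}.
\]
This proves the first claim. The second follows from $c\,\nmin^{1/3}\le K\le2c\,\nmin^{1/3}$.
\end{proof}

\section{Proofs in the label shift setting}\label{s:ls}

In this setting $s=(\p_1-\p_{-1})/2$.

\subsection{Proof of Theorem~\ref{t:ls_lower}}

Take $N=\nmin$, and let $\p_1=1$ and $\p_{-1}=1-g_v$. Both are $1$-Lipschitz densities, and $s=g_v/2$. Let $T$ index the minority points. Under $\mu_i$, let the feature be uniform, with label $-1$ if $i\in T$ and label $1$ otherwise. Lemma~\ref{l:lower} applies with $\kappa=1/2$. \qed

\subsection{Proof of Theorem~\ref{t:ls_upper}}

Apply Lemma~\ref{l:upper} with $u=(\p_1-\p_{-1})/2$ and $w=1$. \qed

\section{Proofs in the group-covariate shift setting}\label{s:gs}

In this setting $s(x)=(2\p(1\mid x)-1)\,(\p_a(x)+\p_b(x))/2$.

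\subsection{Proof of Theorem~\ref{t:gs_lower}}

Let $\p(y\mid x)=(1+yg_v(x))/2$, which is $1$-Lipschitz. For $\alpha,\beta\in[0,2]$, let $(\p_a,\p_b)$ equal $(\alpha,\beta)$ on $[\frac12,1]$ and $(2-\alpha,2-\beta)$ on $[0,\frac12)$. The overlap is $1-|\alpha-\beta|/2$. Since $g_v$ vanishes on $[0,\frac12]$, we have $s=\frac{\alpha+\beta}2g_v$.

Let $T=\{1,\ldots,n\}$. Under $\mu_i$, let the feature have the density of the $i$th point's group, and let the label be an independent fair sign. Lemma~\ref{l:lower} applies with $\kappa=(\alpha+\beta)/2$ and any $N\ge\max\{1,\alpha\nmaj+\beta\nmin\}$. Both of the following choices have overlap $\tau$.
\begin{itemize}
\item Taking $(\alpha,\beta)=(\tau,2-\tau)$ and $N=\tau\nmaj+(2-\tau)\nmin$ gives $\kappa=1$. Since $N\le\nmin(\rho\tau+2)$, this proves Eq.~\eqref{e:gs1}.
\item Taking $(\alpha,\beta)=(0,2-2\tau)$ and $N=2\nmin$ gives $\kappa=1-\tau$. This proves Eq.~\eqref{e:gs2}. \qed
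\end{itemize}

\subsection{Proof of Theorem~\ref{t:gs_upper}}

Apply Lemma~\ref{l:upper} with $u(x)=2\p(1\mid x)-1$, $w=(\p_a+\p_b)/2$ and $c=1$. \qed

\end{document}
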